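# A stochastic minimization method with $O(1/\varepsilon^2)$ gradient samples and $O(n\log(1/\varepsilon))$ cuts of the feasible set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a convex function over a convex set $D\subset\mathbb R^n$ that lies in a ball of radius $R$, contains a ball of radius $r$, and is known only through separating planes. Unbiased random subgradients with second moment at most $G^2$ can be drawn anywhere in the outer ball. For $\varepsilon\le GR$ we construct a cutting method that returns a feasible point with expected error at most $\varepsilon$. On average it uses $O(G^2R^2/\varepsilon^2)$ samples and $O(B)$ separation calls in total, where $B=n\ln(3GR^2/(r\varepsilon))$. Both bounds are optimal when $\varepsilon/(GR)$, $r\sqrt n/R$ and $n^2r\varepsilon/(GR^2)$ are below absolute constants. The same upper bounds hold for stochastic saddle point problems and monotone variational inequalities. If samples may be drawn only in $D$, then $O(n^2B)$ separation calls suffice. For smooth or strongly convex functions sampled in the outer ball, $O(B)$ calls are combined with the sample bounds of accelerated stochastic approximation, up to an additive $O(B)$.

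## 1. Introduction

A cutting method pays separately for learning the objective and for learning the feasible set. Zabotin, Shulgina and Yarullin [1] organize these tasks in two loops. Many steps on the objective, possibly at infeasible points, are followed by one cut of the feasible set, and the planes collected for the objective may then be dropped. They prove convergence but do not bound the number of steps or cuts. We ask how rare the cuts of the feasible set can be made without increasing the work on the objective.

The question matters most when subgradients are random, because the two costs then have different orders. In the notation of the abstract, the objective alone requires order $G^2R^2/\varepsilon^2$ samples even for $n=1$ [2]. With exact subgradients, the centre of gravity method [3, 4] needs only $O(n\log(1/\varepsilon))$ cuts.

The methods known to us attain one of these bounds at the expense of the other. Stochastic approximation [5] projects onto $D$ after every sample. The methods of [6–8] avoid most or all projections, but their number of constraint queries is still at least of the order of the number of samples. The method of [9], which also samples outside $D$, keeps the optimal number of samples and makes $O(GR/\varepsilon)$ projections. Cutting methods with averaged subgradients [10, 11] make about $n\log(1/\varepsilon)$ cuts, but spend order $1/\varepsilon^2$ samples on each. Their sample bounds involve the variance instead of $G^2$, and the extra factor $n$ can be removed if the noise is spread evenly over all directions [12]. Under a second moment bound alone, that factor remains in these results.

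We show that both bounds can be attained by one method (Theorem 1), and that neither can be lowered in the range stated in the abstract (Theorem 3). Theorem 2 treats the smooth and strongly convex classes of [13, 14]. The theorems count oracle calls, not arithmetic operations.

The two loops and the discarding of objective data come from [1], but the linear program of [1] is replaced by a Gaussian weight on the embedding set. We also use approximate centres of gravity [15], the interpretation of gradient steps as exponential weighting [16], accuracy certificates [17], and inner loops on local problems [18, 19]. The new element is the combination of an inner loop on the inertia ellipsoid of the weight with a second, fresh sampling of its trajectory.

## 2. Problem Settings

Let $U$ be the closed Euclidean unit ball of $\mathbb R^n$ and let $X=RU$. A closed convex set $D\subset X$ contains a ball $x^\circ+rU$, whose centre need not be known. The basic problem is

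$$f^*=\min\{f(x):x\in D\},\tag{1}$$

where $f$ is convex on $X$.

A *separation call* at $z$ confirms that $z\in D$ or, if $z\notin D$, returns $a\ne0$ with $\langle a,x-z\rangle\le0$ for all $x\in D$. The supporting planes used in [1] provide such vectors.

A *sample* at $y\in X$ is a random vector $g$ with mean $F(y)$, where $\|F(y)\|\le G$. In problem (1), $F(y)$ is a subgradient of $f$ at $y$. Moments of a sample are always conditional on everything that precedes it, and all maps are assumed measurable. We consider two cases, with known constants.

**Case I.** The samples satisfy $\mathbf E\|g\|^2\le G^2$. Here we allow a more general problem. Let $\Gamma:X\times X\to\mathbb R$ be convex in its first argument, with

$$\Gamma(x,x)=0,\qquad \Gamma(y,x)\le\langle F(y),y-x\rangle\quad(x,y\in X).\tag{2}$$

The error of $z\in D$ is $\operatorname{err}(z)=\sup_{x\in D}\Gamma(z,x)\ge0$. Problem (1) corresponds to $\Gamma(z,x)=f(z)-f(x)$. A variational inequality with a monotone operator $F$ corresponds to $\Gamma(z,x)=\langle F(x),z-x\rangle$. For a convex-concave function $\mathcal L$, the choice $\Gamma(z,x)=\mathcal L(z^1,x^2)-\mathcal L(x^1,z^2)$ gives the duality gap. In this case we put $\mu=0$.

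**Case II.** In problem (1), the samples satisfy $\mathbf E\|g-F(y)\|^2\le\sigma^2$, and for $x,y\in X$

$$\frac\mu2\|x-y\|^2\le f(x)-f(y)-\langle F(y),x-y\rangle\le\frac L2\|x-y\|^2+\sigma\|x-y\|.\tag{3}$$

Here $\mu,L,\sigma\ge0$ and $L+\sigma>0$. Thus $\sigma$ bounds both the noise and the nonsmooth part of $f$. Adding the left inequalities for two opposite boundary points of $X$ gives $\mu R\le G$.

Fix $0<\varepsilon\le GR$ and put

$$B=n\ln\frac{3GR^2}{r\varepsilon}>1.$$

The letter $C$ denotes absolute constants, which may differ between occurrences. We bound errors by $C\varepsilon$. Rescaling $\varepsilon$ then gives error $\varepsilon$ and changes the costs only by constant factors.

## 3. Minimization Method

The method builds embedding sets $M_k\supset D$, quadratic functions $\psi_k$ and approximations $x_k$. It uses a number $0<\rho\le1/10$ and the parameters

$$\beta_0=\frac B{R^2},\qquad S=\frac B\varepsilon,\qquad \kappa=10^{-4},\qquad K_0=\Big\lceil\frac{B}{(\kappa\rho)^2}\Big\rceil .$$

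The inner procedure, its length $m$ and the step bounds $H_k\in(0,S]$ are specified in Section 4. Put $M_0=X$, $\psi_0(x)=\beta_0\|x\|^2/2$, $s_0=0$, $x_0=0$, $k=0$.

1. Let $\pi_k$ be the probability measure on $M_k$ with density proportional to $e^{-\psi_k}$. Let $b_k$ be its mean and $V_k$ its covariance matrix. Choose an ellipsoid $W_k=c_k+Q_kU$ such that
$$b_k+\tfrac\rho2V_k^{1/2}U\subset W_k\subset b_k+\rho V_k^{1/2}U.\tag{4}$$

2. Run the inner procedure, which makes no separation calls. It returns a point $z_k\in W_k$, a vector $\hat p_k$, and points $w_1,\dots,w_m\in X$ with weights $\lambda_t\ge0$ whose sum is one.

3. Make a separation call at $z_k$. If it returns a vector $a_k$, put
$$M_{k+1}=M_k\cap\{x:\langle a_k,x-z_k\rangle\le0\},$$
leave $\psi,s,x$ unchanged, and go to Step 6.

4. Put
$$h_k=\min\Big\{H_k,\ \frac{\rho^2}{50\|Q_k^T\hat p_k\|}\Big\},\tag{5}$$
with $h_k=H_k$ if $\hat p_k=0$. Draw a new sample $g_t'$ at each $w_t$. Put $q_k=\sum_t\lambda_tg_t'$ and $v_k=\sum_t\lambda_tw_t$.

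5. Put $M_{k+1}=M_k$, $s_{k+1}=s_k+h_k$, and
$$\psi_{k+1}(x)=\psi_k(x)+h_k\Big(\langle q_k,x\rangle+\frac\mu2\|x-v_k\|^2\Big),\qquad x_{k+1}=\frac{s_kx_k+h_kz_k}{s_{k+1}}.$$
If $s_{k+1}\ge S$, stop and return $\bar x=x_{k+1}$.

6. Discard all samples, replace $k$ by $k+1$, and return to Step 1.

In the *basic variant*, $\rho=1/10$.

In the *interior variant*, $\rho=1/(20\sqrt n)$, and Step 1 ends with separation calls at the $2n$ points $c_k\pm\sqrt n\,Q_k^{(i)}$, where $Q_k^{(i)}$ are the columns of $Q_k$. If one of these points is infeasible, it serves as $z_k$ in the cut of Step 3, and Step 2 is skipped. Otherwise $W_k\subset D$, because $W_k$ lies in their convex hull.

An iteration is *rejected* if it makes a cut and *accepted* otherwise. An accepted iteration is *full* if $h_k=H_k$ and *short* otherwise. By construction, $s_k<2S$, and $x_k\in D$ whenever $s_k>0$. Between iterations, the model of the objective is the single quadratic $\psi_k$. Its Hessian is $\beta_kI$, where $\beta_k=\beta_0+\mu s_k$.

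Three observations explain the construction. First, $W_k$ has radius at most $R/\sqrt B$, so $B$ local problems cost about as many samples as one problem on $X$. Second, every point of $W_k$ is central enough for a cut through it to remove a fixed share of the weight. Third, both acceptance and the step $h_k$ depend on the noise of Step 2. An update with $\hat p_k$ could therefore be biased, and this is why Step 4 samples again.

Finding $W_k$ requires neither oracle, since $\pi_k$ is a Gaussian measure restricted to an explicitly known body. One may take $W_k=b_k+\rho V_k^{1/2}U$. The slack in (4) also permits moments estimated by random walks [15, 20].

We need two published facts.

- If a probability density has the form $e^{-\psi}$, where $\psi-\beta\|\cdot\|^2/2$ is convex and may take the value $+\infty$, then its covariance matrix is at most $I/\beta$ [21].
- One-dimensional marginals of a log-concave measure are log-concave. A log-concave variable $Y$ with mean 0 and variance 1 has density at most 1, and satisfies $\mathbf P(Y\ge0)\ge1/e$ and $\mathbf P(|Y|>t)\le e^{1-t}$ for $t\ge0$ [20, Section 5].

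**Lemma 1.** Let $\Lambda_k(y)=\ln\int e^{\langle y,x-b_k\rangle}d\pi_k(x)$.

(a) $V_k\preceq I/\beta_k$ and $\Lambda_k(y)\le\|y\|^2/(2\beta_k)$.

(b) If $\|V_k^{1/2}y\|\le1/20$, then $\Lambda_k(y)\le3\|V_k^{1/2}y\|^2$.

(c) If $\|V_k^{-1/2}(z-b_k)\|\le1/10$, then $\pi_k\{x:\langle a,x-z\rangle>0\}\ge1/4$ for every $a\ne0$. In particular, $z\in M_k$.

**Proof.** The Hessian of $\Lambda_k$ at $y$ is the covariance matrix of the density proportional to $e^{\langle y,x\rangle-\psi_k(x)}$ on $M_k$. It is therefore at most $I/\beta_k$. Since $\Lambda_k$ and its gradient vanish at zero, (a) follows.

For a standardized marginal $Y$, the tail bound gives $\mathbf E|Y|^i\le e\cdot i!$. Hence $\mathbf Ee^{tY}\le1+et^2/(1-|t|)\le1+3t^2$ for $|t|\le1/20$, which gives (b).

The probability in (c) is at least $\mathbf P(Y>1/10)\ge1/e-1/10>1/4$ for the standardized marginal in direction $a$. If $z$ were outside $M_k$, this probability would vanish for some $a$. ∎

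Put $\tau_k=\rho/\sqrt{\beta_k}$. By (4) and Lemma 1,

$$W_k\subset X,\qquad\|Q_k\|\le\tau_k,\qquad\|y-b_k\|\le\tau_k\quad(y\in W_k).\tag{6}$$

Part (c) applies to every point at which a separation call is made. For the additional points of the interior variant, this follows from $\rho(1+\sqrt n)\le1/10$.

The following quantities are used only in the analysis. After Step 2, put

$$p_k=\sum_t\lambda_tF(w_t),\qquad \ell_k(x)=\langle p_k,x\rangle-\min_{y\in W_k}\langle p_k,y\rangle .$$

For an accepted iteration, put

$$\xi_k=q_k-p_k,\qquad d_k=\|\hat p_k-p_k\|+\|\xi_k\|,\qquad \delta_k=\frac{\rho H_kd_k}{\sqrt{\beta_k}}+\frac{H_k^2d_k^2}{\beta_k}.$$

For a rejected iteration, put $d_k=\delta_k=0$. The vector $\xi_k$ has mean zero given everything that precedes the sampling in Step 4, including $z_k$, $h_k$ and the fact of acceptance.

The next lemma shows that, up to the error $\delta_k$, a short step reduces the total weight by a fixed factor, as a cut does.

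**Lemma 2.** For an accepted iteration, let $\tilde\ell_k(x)=\ell_k(x)+\langle\xi_k,x-z_k\rangle$. Then

$$\ln\int e^{-h_k\tilde\ell_k}\,d\pi_k\le\begin{cases}\delta_k&\text{if the iteration is full},\\ \delta_k-\rho^2/200&\text{if it is short}.\end{cases}$$

**Proof.** We omit the index $k$ and put $\omega=\|V^{1/2}\hat p\|$. Comparing the widths of the sets in (4) gives $\rho\omega/2\le\|Q^T\hat p\|\le\rho\omega$. Thus (5) implies $h\omega\le\rho/25$, and for a short step it also implies $h\omega\ge\rho/50$.

By (6) and the left inclusion in (4),

$$\tilde\ell(b)=\max_{y\in W}\langle p,b-y\rangle+\langle\xi,b-z\rangle\ge\max_{y\in W}\langle\hat p,b-y\rangle-\tau d\ge\frac{\rho\omega}2-\tau d .$$

Convexity of $\Lambda$, Lemma 1 and $\|q-\hat p\|\le d$ give

$$\Lambda(-hq)\le\tfrac12\Lambda(-2h\hat p)+\tfrac12\Lambda\big(-2h(q-\hat p)\big)\le6h^2\omega^2+h^2d^2/\beta .$$

The affine function $\tilde\ell$ has gradient $q$. Since $h\le H$, the logarithm in question equals

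$$-h\tilde\ell(b)+\Lambda(-hq)\le-h\omega\Big(\frac\rho2-6h\omega\Big)+\delta\le-\frac{\rho h\omega}4+\delta .$$

Both assertions follow. ∎

From now on we fix an integer $j\ge0$ and consider the iterations $k<j$ that the method performs. If it has stopped earlier, quantities with index $j$ denote their final values. Sums over $k$ run over the accepted iterations among these. Let $J_j$ be the number of these iterations that are rejected or short.

Put $\theta=\varepsilon/(3GR)$, and for $x\in D$ write $x'=x+\theta(x^\circ-x)$. Then

$$x'+\theta rU\subset D,\qquad s_jG\|x'-x\|\le2S\cdot2\theta GR\le2B.\tag{7}$$

**Lemma 3.** For every outcome of the sampling and every $x\in D$,

$$-\sum_kh_k\Big(\ell_k(x')+\frac\mu2\|x'-v_k\|^2\Big)+\frac{\rho^2}{200}J_j\le2B+\sum_k\delta_k+\sum_kh_k\langle\xi_k,x'-z_k\rangle.\tag{8}$$

**Proof.** Adding a constant to $\psi_k$ does not change $\pi_k$. We may therefore replace $\langle q_k,x\rangle$ in Step 5 by $\tilde\ell_k(x)$. Let $Z_k=\int_{M_k}e^{-\psi_k}$.

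A rejected iteration multiplies $Z_k$ by at most $3/4\le e^{-\rho^2/200}$, by Lemma 1(c). For an accepted iteration, we drop the nonnegative quadratic term in the update and apply Lemma 2. Since $Z_0\le\operatorname{vol}X$,

$$\ln\frac{Z_j}{\operatorname{vol}X}\le\sum_k\delta_k-\frac{\rho^2}{200}J_j .$$

The ball $x'+\theta rU$ lies in $M_j$ and has volume $e^{-B}\operatorname{vol}X$. On it, $\psi_0\le B/2$. Jensen's inequality for the uniform measure on this ball gives

$$\ln\frac{Z_j}{\operatorname{vol}X}\ge-\frac{3B}2-\sum_kh_k\Big(\tilde\ell_k(x')+\frac\mu2\|x'-v_k\|^2\Big)-\frac\mu2\theta^2r^2s_j .$$

Finally, $\mu\theta^2r^2s_j/2\le\theta^2GRS\le B/9$. Comparing the two estimates proves (8). ∎

## 4. Realizations of the Method

Let $P$ denote projection onto $U$. Let $\mathbf E_k$ denote expectation conditional on everything that precedes Step 2 of iteration $k$.

In Case I, put

$$T=\lceil G^2R^2/\varepsilon^2\rceil,\qquad K=\min\{T,K_0\},\qquad m=\lceil T/K\rceil,\qquad H_k=H=S/K.$$

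The inner procedure is stochastic gradient descent on $W_k$. With $u_1=0$ and $\gamma=1/(\tau_kG\sqrt m)$, put

$$w_t=c_k+Q_ku_t\quad(t\le m),\qquad u_{t+1}=P(u_t-\gamma Q_k^Tg_t)\quad(t<m),$$

where $g_t$ is a sample at $w_t$. Return

$$\lambda_t=\frac1m,\qquad z_k=\frac1m\sum_{t\le m}w_t,\qquad\hat p_k=\frac1m\sum_{t<m}g_t .$$

For $m=1$ the procedure draws no samples and returns $\hat p_k=0$.

**Lemma 4.** In Case I, let $e_k=\max_{y\in W_k}\frac1m\sum_t\langle F(w_t),w_t-y\rangle$. Then $e_k\ge0$ and

$$\Gamma(z_k,x)\le e_k-\ell_k(x)\quad(x\in X),\qquad \mathbf E_ke_k\le\frac{2\tau_kG}{\sqrt m},\qquad\mathbf E_kd_k^2\le\frac{9G^2}m .$$

**Proof.** Convexity and (2) give

$$\Gamma(z_k,x)\le\frac1m\sum_t\langle F(w_t),w_t-x\rangle=e_k-\ell_k(x).$$

Taking $x=z_k$ shows that $e_k\ge0$.

For the analysis, put $g_m=F(w_m)$ and $\zeta_t=g_t-F(w_t)$. Nonexpansiveness of $P$ gives, for all $u\in U$,

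$$\sum_{t\le m}\langle Q_k^Tg_t,u_t-u\rangle\le\frac1{2\gamma}+\frac\gamma2\sum_{t\le m}\|Q_k^Tg_t\|^2 .$$

By (6), the right side has mean at most $\tau_kG\sqrt m$. Replacing $g_t$ by $F(w_t)$ on the left adds at most $\|Q_k^T\sum_t\zeta_t\|-\sum_t\langle Q_k^T\zeta_t,u_t\rangle$. The $\zeta_t$ are martingale differences, so this also has mean at most $\tau_kG\sqrt m$. The bound for $e_k$ follows.

The vector $\hat p_k-p_k=\frac1m(\sum_t\zeta_t-F(w_m))$ has root mean square norm at most $2G/\sqrt m$. On an accepted iteration, the conditional root mean square norm of $\xi_k$ is at most $G/\sqrt m$. Minkowski's inequality gives the bound for $d_k$. ∎

**Theorem 1.** In Case I, the method stops almost surely and returns $\bar x\in D$ with

$$\mathbf E\operatorname{err}(\bar x)\le C\varepsilon .$$

The expected number of samples is at most $CG^2R^2/\varepsilon^2$. The basic variant samples in $X$ and makes at most $CB$ separation calls in expectation. The interior variant samples only in $D$ and makes at most $Cn^2B$ separation calls in expectation.

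**Proof.** Put $Y_k=H_ke_k+\delta_k$ for accepted iterations and $Y_k=0$ otherwise. We read $s_j\operatorname{err}(x_j)$ as zero when $s_j=0$.

For $x\in D$, convexity, Lemma 4 and (7) give

$$s_j\Gamma(x_j,x)\le\sum_kh_k\big(e_k-\ell_k(x')\big)+2B.$$

Applying (8) and taking the supremum over $x$, we obtain

$$s_j\operatorname{err}(x_j)+\frac{\rho^2}{200}J_j\le4B+\sum_kY_k+R\Big\|\sum_kh_k\xi_k\Big\|-\sum_kh_k\langle\xi_k,z_k\rangle.\tag{9}$$

The last sum has mean zero. Since $\sum_kh_k^2\le2HS$ and $mK\ge T$, orthogonality of martingale differences gives

$$R\,\mathbf E\Big\|\sum_kh_k\xi_k\Big\|\le RG\sqrt{\frac{2HS}m}=\frac{\sqrt2\,RGS}{\sqrt{mK}}\le\sqrt2\,B .$$

Let $\nu=HG/\sqrt{m\beta_0}$. The choice of parameters gives $\nu^2\le B/K$, and Lemma 4 gives $\mathbf E_kY_k\le5\rho\nu+9\nu^2$. There are at most $K$ full iterations. We distinguish two possibilities.

If $m>1$, then $K=K_0$ and $\nu\le\kappa\rho$, so $\mathbf E_kY_k\le\rho^2/400$. Consequently,

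$$\mathbf E\sum_kY_k\le\frac{\rho^2}{400}(\mathbf EJ_j+K_0)\le\frac{\rho^2}{400}\mathbf EJ_j+CB .$$

If $m=1$, then every accepted iteration is full. Acceptance is decided before any sampling in that iteration, so the bound on the mean of $Y_k$ also holds conditionally on acceptance. Hence

$$\mathbf E\sum_kY_k\le K(5\rho\nu+9\nu^2)\le5\sqrt{\rho^2K_0B}+9B\le CB.$$

In both cases, (9) yields

$$\mathbf E\big[s_j\operatorname{err}(x_j)\big]+\frac{\rho^2}{400}\mathbf EJ_j\le CB\qquad\text{for every }j.\tag{10}$$

Both terms on the left are nonnegative. Letting $j\to\infty$ shows that the expected total number of iterations is at most $K+CB/\rho^2\le CK_0$. Thus the method stops almost surely. Its final weight $s$ is at least $S=B/\varepsilon$, so (10) and Fatou's lemma give $\mathbf E\operatorname{err}(\bar x)\le C\varepsilon$.

If $m=1$, the method draws $K=T$ samples. If $m>1$, each iteration draws at most $2m\le4T/K_0$ samples, so the expected total is at most $CT$.

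In the basic variant, an iteration makes one separation call and $K_0\le CB$. In the interior variant, it makes at most $2n+1$ calls and $K_0\le CnB$. In that variant all samples are drawn in ellipsoids $W_k\subset D$. ∎

By Markov's inequality, the expected costs can be replaced by fixed limits of the same order. The method then returns a feasible point with error at most $C\varepsilon$ with probability at least $9/10$.

We turn to Case II. Put

$$N=\begin{cases}\sqrt{LR^2/\varepsilon}+\sigma^2R^2/\varepsilon^2,&\mu=0,\\[2pt] \sqrt{L/\mu}\,\ln(2+\mu R^2/\varepsilon)+\sigma^2/(\mu\varepsilon),&\mu>0,\end{cases}\qquad m=\lceil N/K_0\rceil .$$

These are the orders of the sample bounds for accelerated methods that project onto $D$ at every step [13, 14]. Let $H_k$ be the largest $H\in(0,S]$ satisfying

$$LH^2\le\kappa\beta_km^2(s_k+H),\qquad\sigma H\le\kappa\rho\sqrt{m\beta_k}.\tag{11}$$

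Define

$$\alpha=\frac{H_k}{s_k+H_k},\qquad\varphi_k(x)=\frac{f((1-\alpha)x_k+\alpha x)-(1-\alpha)f(x_k)}\alpha .$$

The inner procedure is Lan's method [13] applied to $\varphi_k$ on $W_k$. Put $L'=\alpha L\tau_k^2$, $\sigma'=\sigma\tau_k$, $\gamma=(4L'+\sigma'm^{3/2})^{-1}$ and $u_0=\bar u_0=0$. For $t=1,\dots,m$, put

$$y_t=\frac{(t-1)\bar u_{t-1}+2u_{t-1}}{t+1},\qquad w_t=(1-\alpha)x_k+\alpha(c_k+Q_ky_t),$$

$$u_t=P(u_{t-1}-\gamma tQ_k^Tg_t),\qquad\bar u_t=\frac{(t-1)\bar u_{t-1}+2u_t}{t+1},$$

where $g_t$ is a sample at $w_t$. Return

$$\lambda_t=\frac{2t}{m(m+1)},\qquad z_k=c_k+Q_k\bar u_m,\qquad\hat p_k=\sum_t\lambda_tg_t.$$

No values of $f$ are used.

**Lemma 5.** In Case II, there is a random number $e_k\ge0$ such that

$$\varphi_k(z_k)-f(x)\le e_k-\ell_k(x)-\frac\mu2\|x-v_k\|^2\quad(x\in X),\tag{12}$$

$$\mathbf E_ke_k\le\frac{4L'}{m^2}+\frac{11\sigma'}{\sqrt m},\qquad\mathbf E_kd_k^2\le\frac{9\sigma^2}m .$$

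**Proof.** Let $f_t(x)=f(w_t)+\langle F(w_t),x-w_t\rangle$. The linearization of $\varphi_k$ at $c_k+Q_ky_t$ is

$$l_t(x)=f_t(x)+\frac{1-\alpha}\alpha\big(f_t(x_k)-f(x_k)\big)\le f_t(x)\le f(x)-\frac\mu2\|x-w_t\|^2 .$$

Put $l=\sum_t\lambda_tl_t$ and $e_k=\varphi_k(z_k)-\min_{W_k}l$. Since $l\le\varphi_k$, we have $e_k\ge0$. The identity $\varphi_k(z_k)=e_k-\ell_k(x)+l(x)$ and convexity of the squared norm give (12).

For the remaining estimates, regard $\varphi_k$ and $l_t$ as functions of $u\in U$ through $x=c_k+Q_ku$. The right inequality in (3) then holds for $\varphi_k$ with constants $L'$ and $\sigma'$. Write

$$A_t=\frac{t(t+1)}2,\qquad\Delta_t=\|u_t-u_{t-1}\|,\qquad\zeta_t=Q_k^T(g_t-F(w_t)).$$

Since $\|\bar u_t-y_t\|=2\Delta_t/(t+1)$,

$$A_t\varphi_k(\bar u_t)\le A_{t-1}\varphi_k(\bar u_{t-1})+t\,l_t(u_t)+L'\Delta_t^2+\sigma't\Delta_t .$$

The optimality condition for the projection gives, for $u\in U$,

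$$t\,l_t(u_t)\le t\,l_t(u)+\frac{\|u_{t-1}-u\|^2-\|u_t-u\|^2-\Delta_t^2}{2\gamma}+t\|\zeta_t\|\Delta_t+t\langle\zeta_t,u-u_{t-1}\rangle .$$

As $L'\le1/(4\gamma)$, the terms containing $\Delta_t$ in these two inequalities total at most $\gamma t^2(\sigma'+\|\zeta_t\|)^2$. Sum over $t$ and choose $u$ to minimize $l$. This yields

$$A_me_k\le\frac1{2\gamma}+\gamma\sum_tt^2(\sigma'+\|\zeta_t\|)^2+\Big\|\sum_tt\zeta_t\Big\|-\sum_tt\langle\zeta_t,u_{t-1}\rangle .$$

The right side has mean at most $2L'+(\frac12+4+1)\sigma'm^{3/2}$. Dividing by $A_m\ge m^2/2$ proves the bound for $e_k$.

Finally, $\sum_t\lambda_t^2\le2/m$. Each of the two terms of $d_k$ therefore has root mean square at most $\sigma\sqrt{2/m}$, which proves the last bound. ∎

**Lemma 6.** In Case II, the number of full iterations is at most $CK_0$.

**Proof.** A full iteration moves the weight from $s<S$ to $s+H$. At most one has $H=S$. In each of the others, one of the inequalities (11) is an equality. Let $S'=S$ if $\mu=0$, and $S'=\min\{S,\beta_0/\mu\}$ otherwise. The definitions give

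$$\sqrt{LS'/\beta_0}\le2N,\qquad\sigma^2S'^2/\beta_0\le BN,\qquad N/m\le K_0,\qquad B/(\kappa\rho)^2\le K_0.\tag{13}$$

Suppose first that $s<S'$. If the first inequality of (11) is tight, then $\sqrt s$ grows by at least $H/(2\sqrt{s+H})\ge\frac m2\sqrt{\kappa\beta_0/L}$. If the second is tight, then $s$ grows by at least $\kappa\rho\sqrt{m\beta_0}/\sigma$. By (13), the number of such iterations is at most

$$2+\frac2m\sqrt{\frac{LS'}{\kappa\beta_0}}+\frac{\sigma S'}{\kappa\rho\sqrt{m\beta_0}}\le CK_0 .$$

Now suppose that $S'\le s<S$. Then $\mu>0$, $S/S'=\mu R^2/\varepsilon\le GR/\varepsilon$, and $\beta_k\ge\mu s$. At most $1+\log_2(S/S')\le CB$ of these iterations have $H\ge s$.

Consider the rest, where $H<s$. If the first inequality is tight, then $\ln s$ grows by at least $H/(2s)\ge\frac m2\sqrt{\kappa\mu/L}$. If the second is tight, then $\sqrt s$ grows by at least $H/(3\sqrt s)\ge\kappa\rho\sqrt{m\mu}/(3\sigma)$. Since $\sigma^2S/\mu\le BN$, the number of these iterations is at most

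$$2+\frac2m\sqrt{\frac L{\kappa\mu}}\,\ln\frac{\mu R^2}\varepsilon+\frac{3\sigma}{\kappa\rho}\sqrt{\frac S{m\mu}}\le CK_0 .\qquad∎$$

**Theorem 2.** In Case II, the method stops almost surely and returns $\bar x\in D$ with $\mathbf Ef(\bar x)-f^*\le C\varepsilon$. In expectation, the basic variant uses at most $C(N+B)$ samples in $X$ and $CB$ separation calls. The interior variant uses, in expectation, at most $C(N+nB)$ samples, all in $D$, and $Cn^2B$ separation calls.

**Proof.** For an accepted iteration, the function

$$h\mapsto(s_k+h)f\Big(\frac{s_kx_k+hz_k}{s_k+h}\Big)-s_kf(x_k)$$

is convex for $h\ge0$, by convexity of the perspective of $f$. It vanishes at $h=0$, where we extend it by continuity if $s_k=0$, and it equals $H_k\varphi_k(z_k)$ at $h=H_k$. Therefore

$$s_{k+1}f(x_{k+1})\le s_kf(x_k)+h_k\varphi_k(z_k).$$

Let $x$ be a solution of (1), and define $Y_k$ as in Theorem 1. Sum the last inequality, apply (12) at $x'$, and use (7) and (8):

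$$s_j\big(f(x_j)-f^*\big)+\frac{\rho^2}{200}J_j\le4B+\sum_kY_k+\sum_kh_k\langle\xi_k,x'-z_k\rangle .$$

The last sum has mean zero. Lemma 5 and (11) give

$$\mathbf E_kY_k\le(4\kappa+11\kappa+3\kappa+9\kappa^2)\rho^2\le\rho^2/400 .$$

By Lemma 6, $\mathbf E\sum_kY_k\le\frac{\rho^2}{400}\mathbf EJ_j+CB$. Hence (10) holds with $\operatorname{err}=f-f^*$. As in Theorem 1, this gives termination, the error bound, and at most $CK_0$ iterations in expectation.

Each iteration draws at most $2m$ samples, and $mK_0\le N+K_0$. Separation calls are counted as before. In the interior variant, $w_t$ is a convex combination of $x_k$ and a point of $W_k\subset D$. Either $x_k\in D$ or $\alpha=1$, so $w_t\in D$. ∎

## 5. Lower Bounds

The optimality of the basic variant in Theorem 1 follows from known lower bounds. We give the reductions to make the range of parameters explicit.

We use the following result of [22]. Consider convex functions on the cube $[-\omega,\omega]^d$ that are 1-Lipschitz in the maximum norm, and let $\omega/\varepsilon'$ exceed a sufficiently large absolute constant. Any randomized algorithm that finds an $\varepsilon'$-minimizer of each such function with probability at least $2/3$ needs, in the worst case, $\Omega(d\ln(\omega/\varepsilon'))$ evaluations of the value and a subgradient.

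**Theorem 3.** There are absolute constants $c_0,C_0>0$ with the following property. Suppose that

$$n\ge2,\qquad\varepsilon\le\frac{GR}{20},\qquad r\le\frac R{10\sqrt n},\qquad\frac{GR^2}{r\varepsilon}\ge C_0n^2 .$$

Let a randomized method return a feasible point with expected error at most $\varepsilon$ for every problem (1) in Case I. Then its expected number of samples is at least $c_0G^2R^2/\varepsilon^2$ on some problem, and its expected number of separation calls is at least $c_0B$ on some problem.

**Proof.** Suppose that the expected number of calls of one kind is always at most $q$. By Markov's inequality, with probability at least $2/3$ the method makes at most $6q$ such calls and has error at most $6\varepsilon$.

For samples we use the classical example [2]. Take $D=X$ and $f(x)=\pm10\varepsilon x^{(1)}/R$, where $x^{(1)}$ is the first coordinate. Let the samples equal $(\pm G,0,\dots,0)$, with the required mean. A point with error at most $6\varepsilon$ determines the sign in $f$. The two sample distributions have relative entropy $O(\varepsilon^2/(GR)^2)$, so Pinsker's inequality gives $q\ge c_0G^2R^2/\varepsilon^2$.

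For separation calls, put $\omega=R/(10\sqrt n)$ and $\Theta=(GR^2/(r\varepsilon))^{1/2}$. At least one of $GR/\varepsilon$ and $R/r$ is at least $\Theta$. Let $\chi$ be a function from the class above.

If $GR/\varepsilon\ge\Theta$, take $d=n-1$. After one evaluation, add a constant to $\chi$ so that $\chi(0)=\omega$, and hence $0\le\chi\le2\omega$. Put

$$D=\{(u,y):u\in[-\omega,\omega]^d,\ \chi(u)\le y\le4\omega\},\qquad f(u,y)=Gy,$$

with exact gradients. This set lies in $X$ and contains a ball of radius $\omega\ge r$. One evaluation of $\chi$ answers a separation call. A point with error at most $6\varepsilon$ gives an $\varepsilon'$-minimizer of $\chi$ for $\varepsilon'=6\varepsilon/G$.

If $R/r\ge\Theta$, take $d=n$, $f=0$ and $\varepsilon'=2r$. Let $D$ be the set of $\varepsilon'$-minimizers of $\chi$. It contains a cube of side $2r$, and hence a ball of radius $r$. Answer calls outside $[-\omega,\omega]^n$ by a face normal and calls inside it by a subgradient of $\chi$, stopping if that subgradient is zero. These answers are correct until the first call at a point of $D$. Thus, with probability at least $2/3$, the output or one of the first $6q$ queried points lies in $D$. Comparing the values of $\chi$ selects such a point.

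In both cases $\omega/\varepsilon'\ge\Theta/(60\sqrt n)\ge\sqrt\Theta$ when $C_0$ is large. The result of [22] gives $6q+1=\Omega(n\ln\Theta)$, and hence $q\ge c_0B$. ∎

We do not know whether the factor $n^2$ in the interior variant is necessary, and we make no optimality claim for the additive terms in Theorem 2.
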